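# Landscape-Free Convergence of Path-Finding Methods for Wasserstein Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-finding methods represent a Wasserstein gradient flow, from its initial state to equilibrium, by $K$ densities ("images") that minimize a geometric loss. We determine, up to logarithms, how many images the Fokker–Planck flow needs, and we give a loss that identifies them. For every potential and every dimension, any discrete path with loss $\mathcal L_K$ stays within $(37+9\log_2K)\sqrt{\mathcal L_K}$ of the exact flow in $L^1$, at all times. The infimum of the loss is exactly $H/K$, where $H$ is the initial relative entropy. Thus $\widetilde O(H/\varepsilon^2)$ images give accuracy $\varepsilon$, whatever the barriers, stiffness or mixing time, and order $H/\varepsilon^2$ images can be necessary. We also show that, in a ball of radius $R$ in $\mathbb R^d$, every Fokker–Planck path has Wasserstein-1 length $O(R\sqrt{dH(1+H)})$ and Wasserstein-2 quadratic variation $O(R^2\sqrt{dH(1+H)})$. For $d\ge2$ both bounds are sharp in all parameters, while the Wasserstein-2 arc length admits no such bound. Finally, equal free-energy spacing resolves porous-medium flows and McKean–Vlasov flows with positive definite kernels, uniformly in the potential.

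## 1. Introduction

Many relaxation processes are driven by a free energy
$$
\mathcal F(\rho)=\int_\Omega\Big(U_m(\rho)+V\rho+\tfrac12\rho\,(W*\rho)\Big)dx, \tag{1}
$$
where $U_1(\rho)=\rho\log\rho$ and $U_m(\rho)=\rho^m/(m-1)$ for $m>1$. We absorb the inverse temperature into $V$ and $W$. The Wasserstein gradient flow of (1) is
$$
\partial_t\widehat p_t=\nabla\cdot\big(\widehat p_t\nabla\xi[\widehat p_t]\big),\qquad \xi[\rho]=U_m'(\rho)+V+W*\rho,\qquad \widehat p_0=\rho_0. \tag{2}
$$
The *Fokker–Planck case* is $m=1$, $W=0$. Its equilibrium is $\pi\propto e^{-V}$, and we write $H=D_{\rm KL}(\rho_0\|\pi)$. For non-convex $V$, the relaxation time can be exponential in the inverse temperature, although $H$ grows at most linearly.

Liu and Zhou [9] proposed to avoid these long times by computing (2) as a curve. Their GenWGP method minimizes a discretized, parametrization-invariant action over $K$ images and recovers physical time afterwards. They observe that about a dozen images often suffice, even for non-convex energies.

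Their analysis leaves this observation unexplained. The trajectory estimate in [9] has constants that depend on the horizon and on derivatives of the drift. The geometric loss is shown to be consistent on a fixed smooth path, but its minimizers are not shown to converge. We therefore ask:

*Can a number of images that does not depend on the landscape resolve the entire path, and can a geometric loss certify that they do?*

For the Fokker–Planck equation both answers are yes, provided the action is discretized differently.

**Main contributions.**

1. **Convergence with absolute constants.** Our loss controls the error on $[0,\infty)$, including the recovered clock. Its infimum is $H/K$ (Theorem 1).
2. **Free-energy spacing for nonlinear flows.** The geometric cost of any curve controls the $L^1$ distance between its endpoints, independently of $V$. This holds for porous-medium energies and for positive definite interactions (Theorem 2).
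3. **Universal length bounds.** The Wasserstein-1 length and the Wasserstein-2 quadratic variation of a Fokker–Planck path are bounded in terms of $R$, $d$ and $H$ alone (Theorem 3).
4. **Sharpness.** Theorem 3 is optimal up to a constant, and Theorem 1 up to its logarithm. The loss of [9] admits no analogue of Theorem 1 (Theorem 4).

**Related work.**

**Minimum action methods.** The geometric action of [9] combines the Dawson–Gärtner functional [4] with the method of Heymann and Vanden-Eijnden [8]. In continuous time, the action controls the relative entropy error of a Fokker–Planck path without a horizon factor [2, 9]. Lemma 1 is a discrete version of that fact. The new difficulty is to control finitely many, arbitrarily long steps.

**Adaptive time stepping.** A posteriori estimates for implicit Euler steps are classical in Hilbert spaces [6, 11]. The closest in form is that of Eriksson and Johnson [6], who bound the error by the largest increment times a logarithmic factor in the time mesh. Used in $L^2(\pi)$, this approach involves $\chi^2(\rho_0\|\pi)\ge e^H-1$. Its $L^1$ counterpart would require analyticity of the semigroup in $L^1$, which is not uniform in $V$.

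**Entropy inequalities.** For detailed-balance Markov processes, Shiraishi and Saito [14] bound the relative entropy between two states of a trajectory by the entropy dissipated between them; see also [1, 15]. So *exact* samples of a linear flow, equally spaced in energy, were already known to be close to each other. Theorem 1 does not presuppose such samples. Theorem 2 concerns arbitrary curves and nonlinear energies.

**Wasserstein length.** Otto and Villani [12] bound the length of the flow under a logarithmic Sobolev inequality. Transfers between separated modes can make Wasserstein-2 lengths exponentially large, as Chen and Liu [3] show for annealing paths. Theorem 3 requires no functional inequality.

Section 2 fixes notation. Section 3 gives the loss and the convergence theorem. Section 4 compares parametrizations, Section 5 presents extremal examples, and Section 6 concludes. The proofs are in the Appendix.

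## 2. Background and Preliminaries

### 2.1. Wasserstein Geometry and the Geometric Action

Throughout, $\Omega$ is a flat torus or a bounded connected smooth domain in $\mathbb R^d$ with no-flux boundary conditions. The functions $V$ and $W$ are smooth, and $W$ is even. Initial densities, images and curves are smooth and positive on $\overline\Omega$. No constant below depends on these regularity assumptions.

We write $\mathcal W_1,\mathcal W_2$ for the Wasserstein distances, and $|\partial\mathcal F|(\rho)=\|\nabla\xi[\rho]\|_{L^2(\rho)}$ for the slope. For a curve with $\partial_rp_r+\nabla\cdot(p_rw_r)=0$, $r\in[0,1]$, set
$$
J=\int_0^1\|w_r\|_{L^2(p_r)}\,|\partial\mathcal F|(p_r)\,dr,\qquad
\widehat S=J+\int_0^1\!\!\int\nabla\xi[p_r]\cdot w_r\,p_r\,dx\,dr. \tag{3}
$$
This $\widehat S$ is the geometric action of [9], written in terms of a velocity field. On a piece of the flow (2), $\widehat S=0$ and $J$ equals the drop in free energy.

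### 2.2. The Fokker–Planck Semigroup

In the Fokker–Planck case, $\mathcal F(\rho)-\mathcal F(\pi)=D_{\rm KL}(\rho\|\pi)$. The flow is $\widehat p_t=(P_tf_0)\pi$, where
$$
f_0=\rho_0/\pi,\qquad P_t=e^{tL},\qquad L=\Delta-\nabla V\cdot\nabla .
$$
Write $\langle f,g\rangle=\int fg\,d\pi$. For densities relative to $\pi$, $\|\cdot\|_1$ is the norm of $L^1(\pi)$.

The resolvent is
$$
Q_\tau=(1-\tau L)^{-1}=\mathbb E\,P_{\tau\zeta},
$$
where $\zeta$ is a standard exponential variable. The operators $P_t$ and $Q_\tau$ commute, are self-adjoint on $L^2(\pi)$, and contract $L^1(\pi)$ and $L^\infty$. We use Pinsker's inequality $\|p-q\|_1^2\le2D_{\rm KL}(p\|q)$, and the bound $\|P_hg-g\|_1\le h\|Lg\|_1$ for $g$ in the domain of $L$.

## 3. A Discrete Geometric Action that Certifies the Entire Path

In this section we consider the Fokker–Planck case, with $H>0$.

### 3.1. The Loss and the Recovered Time

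A *$K$-step path* consists of probability densities $p_0=\rho_0,p_1,\dots,p_K$ and fields $w_k\in L^2(p_k)$ such that
$$
\int\varphi\,(p_k-p_{k-1})\,dx=\int\nabla\varphi\cdot w_k\,p_k\,dx\qquad\text{for all }\varphi\in H^1(\Omega). \tag{4}
$$
We require $a_k=\|w_k\|_{L^2(p_k)}$ and $v_k=|\partial\mathcal F|(p_k)$ to be positive. We discretize (3) at the right endpoint:
$$
\widehat S_K=\sum_{k=1}^Ks_k,\qquad s_k=a_kv_k+\int\nabla\xi[p_k]\cdot w_k\,p_k\,dx\ \ge0 .
$$
The smallest admissible $a_k$ is the tangent norm $\|p_k-p_{k-1}\|_{-1,p_k}$. It replaces the chord $\mathcal W_2(p_{k-1},p_k)$ used in [9].

As in [9], the total loss has an action term, a spacing term and a terminal term:
$$
\mathcal L_K=\widehat S_K+\max_{1\le k\le K}\big(\mathcal F(p_{k-1})-\mathcal F(p_k)\big)_+ +\big(\mathcal F(p_K)-\mathcal F(\pi)\big). \tag{5}
$$
The constant $\mathcal F(\pi)$ plays no role in the minimization. Physical time is recovered by
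$$
\tau_k=a_k/v_k,\qquad t_k=\tau_1+\dots+\tau_k,\qquad t_0=0,\qquad t_{K+1}=\infty .
$$
We put $p^K_t=p_k$ for $t_k\le t<t_{k+1}$.

### 3.2. Convergence Uniformly in Time and in the Potential

**Theorem 1 (Landscape-free convergence).** *For every $\Omega$, $V$, $\rho_0$ and $K\ge1$, the following hold.*

*(a) Every $K$-step path satisfies*
$$
\sup_{t\ge0}\|p^K_t-\widehat p_t\|_1\le(37+9\log_2K)\sqrt{\mathcal L_K}.
$$

*(b) The infimum of $\mathcal L_K$ over all $K$-step paths is $H/K$.*

*Proof.* See Appendix A.1. ∎

Hence any path whose loss is at most twice the infimum has error at most $\varepsilon$ for all time, with
$$
K=O\Big(1+\frac H{\varepsilon^2}\log^2\Big(2+\frac H{\varepsilon^2}\Big)\Big).
$$

**Remark 1.** A step with $s_k=0$ is an implicit Euler step, that is, the exact flow run for a random time. After $k$ steps the random clock has standard deviation $\sigma_k=(\sum_{i\le k}\tau_i^2)^{1/2}$. The key estimate, Lemma 2, says that small energy drops make the discrete state insensitive to time shifts of this size.

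**Remark 2.** Suppose the $k$th layer of a generative flow moves $p_{k-1}$ to $p_k$ through densities $q_s$ with velocities $b_s$, $s\in[0,1]$. Then $w_k=p_k^{-1}\int_0^1q_sb_s\,ds$ satisfies (4), so no Poisson equation has to be solved to form the loss. Theorem 1 concerns the exactly evaluated loss. It does not bound network size, Monte Carlo error or training time.

## 4. Parametrizations of the Path to Equilibrium

### 4.1. Parametrization by Free Energy

**Theorem 2 (Geometric cost controls total variation).** *Let $V$ be arbitrary, and let $(p_r)_{0\le r\le1}$ be any smooth curve, with smooth velocity and with cost $J$ as in (3).*

*(a) If $W=0$ and $m\ge1$, then*
$$
\|p_0-p_1\|_1\le8\big(|\Omega|^{m-1}J\big)^{1/\max(2,m)}.
$$

*(b) Suppose $m=1$, $|W(x-y)|\le B$ on $\Omega\times\Omega$, and $\int u\,(W*u)\,dx\ge0$ whenever $\int u\,dx=0$. Then*
$$
\|p_0-p_1\|_1\le30\,e^{3B/2}\sqrt J .
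$$

*Proof.* See Appendix A.2. ∎

Cut a smooth positive solution of (2) into $K$ pieces of equal energy drop. Each piece has $J\le(\mathcal F(\rho_0)-\inf\mathcal F)/K$. The $K$ starting points therefore approximate the solution for all time, with the errors given by Theorem 2.

**Remark 3.** Some condition on $W$ is necessary. On a torus with $V=0$, the translates of a non-uniform minimizer form a non-constant curve with $J=0$.

### 4.2. Parametrization by Wasserstein Distance

For $q=1,2$ define
$$
\Lambda_q=\sup_{n}\ \sup_{0\le t_0<\dots<t_n}\ \sum_{k=1}^n\mathcal W_q(\widehat p_{t_{k-1}},\widehat p_{t_k})^q .
$$
Thus $\Lambda_1$ is the Wasserstein-1 length of the whole path, and $\Lambda_2$ is its Wasserstein-2 quadratic variation.

**Theorem 3 (Universal length bounds).** *There is an absolute constant $C$ such that every Fokker–Planck flow on a domain contained in a ball of radius $R$ in $\mathbb R^d$ satisfies*
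$$
\Lambda_1\le CR\sqrt{dH(1+H)},\qquad \Lambda_2\le2R\Lambda_1 .
$$

*Proof.* See Appendix A.3. ∎

Place each new image at the first time the flow reaches $\mathcal W_2$-distance $\varepsilon$ from the previous one. By Theorem 3, this procedure stops after at most $2CR^2\sqrt{dH(1+H)}/\varepsilon^2$ steps. Equidistant images of the kind sought in [9] thus resolve the whole path, with a count independent of $V$.

## 5. Extremal Examples

Let $c_k=\mathcal W_2(p_{k-1},p_k)$. With exact expectations and optimal layer maps, the loss of [9] is, up to an additive constant,
$$
\mathcal L^{\rm ch}_K=\sum_{k=1}^Kc_k\frac{v_{k-1}+v_k}2+\alpha_{\rm term}\big(\mathcal F(p_K)-\mathcal F(\pi)\big)+\alpha_{\rm arc}\frac{\operatorname{Var}(c_1,\dots,c_K)}{\operatorname{Mean}(c_1,\dots,c_K)} .
$$

**Theorem 4 (Sharpness).** *Let $d\ge2$ and $H_0>0$, and consider Fokker–Planck flows on the unit ball of $\mathbb R^d$.*

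*(a) Some flow with $H\le H_0$ has $2\Lambda_1\ge\Lambda_2\ge c\sqrt{dH_0(1+H_0)}$, where $c>0$ is absolute.*

*(b) For each $\varepsilon\in(0,1/5]$, some flow with $H\le H_0$ cannot be covered by the $\varepsilon$-neighborhoods of fewer than $H_0/(100\varepsilon^2)$ line segments in $L^1$.*

*(c) For each $q\in[1,2)$, the sums $\sum_k\mathcal W_2(\widehat p_{t_{k-1}},\widehat p_{t_k})^q$ are unbounded over flows with $H\le H_0$.*

*(d) Fix $K$, the weights $\alpha_{\rm term},\alpha_{\rm arc}$, and $\delta>0$. There are a flow with $H\le1$, images $p_0=\rho_0,\dots,p_K=\pi$ with $\mathcal L_K^{\rm ch}\le\delta$, and a time $t$ with $\min_k\|\widehat p_t-p_k\|_1\ge1/7$.*

*Proof.* See Appendix A.4. ∎

By (b), even linear interpolation between images cannot improve the worst-case rate $K^{-1/2}$. By (c), the Wasserstein-2 arc length is not landscape-free, and the exponent 2 in $\Lambda_2$ is the smallest that works.

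Part (d) explains the change of discretization in Section 3. Slopes barely detect the weights of separated modes, an effect known as score blindness [17]. Chords do not detect the barriers between the modes, whereas the tangent norm $a_k$ does.

## 6. Conclusion

Up to logarithms, the worst-case number of images needed for a Fokker–Planck path is the initial excess free energy divided by the squared accuracy. The loss (5) identifies such images together with their physical times. The Wasserstein-1 length and Wasserstein-2 quadratic variation of the path obey sharp bounds that do not involve the potential.

Two questions remain open. We do not know whether the logarithm in Theorem 1 can be removed. For nonlinear flows we have proved only the representation result of Theorem 2, which does not cover the attractive or singular kernels tested in [9].

## Appendix A. Proofs

### A.1. Proof of Theorem 1

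Fix a $K$-step path. Put $\eta=\mathcal L_K$, $f_k=p_k/\pi$ and $u_k=w_k/\tau_k+\nabla\log f_k$. From (4) and $\tau_k=a_k/v_k$ we get
$$
\langle f_k-f_{k-1},\varphi\rangle=\tau_k\int(f_ku_k-\nabla f_k)\cdot\nabla\varphi\,d\pi,\qquad \tau_k\int f_k|u_k|^2d\pi=2s_k. \tag{A.1}
$$
Testing (4) with $\log f_k$ gives
$$
\int\nabla\xi[p_k]\cdot w_k\,p_k\,dx=\mathcal F(p_k)-\mathcal F(p_{k-1})+D_{\rm KL}(p_{k-1}\|p_k).
$$
Consequently,
$$
\tau_kv_k^2+D_{\rm KL}(p_{k-1}\|p_k)=s_k+\mathcal F(p_{k-1})-\mathcal F(p_k)\le\eta. \tag{A.2}
$$
Since $H$ is the sum of the $K$ energy drops and the terminal term,
$$
H\le K\eta. \tag{A.3}
$$
Part (a) is trivial if $\eta>1$, so in proving it we assume $\eta\le1$. Define
$$
Q_k=Q_{\tau_k},\qquad g_0=f_0,\qquad g_k=Q_kg_{k-1},\qquad \sigma_k^2=\sum_{i\le k}\tau_i^2 .
$$

**Lemma 1.** *For all $k$, $\|f_k-g_k\|_1\le\sqrt\eta$. For $k\ge1$, $\|f_k-g_{k-1}\|_1\le3\sqrt\eta$ and $\|g_k-g_{k-1}\|_1\le4\sqrt\eta$.*

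*Proof.* Let $D_k=D_{\rm KL}(f_k\pi\|g_k\pi)$ and $\ell=\log(f_k/g_k)$. Use the joint convexity of $x\log(x/y)$, then (A.1) and $g_k-g_{k-1}=\tau_kLg_k$:
$$
\begin{aligned}
D_k-D_{k-1}&\le\langle f_k-f_{k-1},\ell\rangle-\langle g_k-g_{k-1},e^\ell\rangle\\
&=\tau_k\int f_k\big(u_k\cdot\nabla\ell-|\nabla\ell|^2\big)d\pi\ \le\ s_k/2 .
\end{aligned}
$$
Thus $D_k\le\eta/2$, and Pinsker's inequality gives the first bound. The other two follow because (A.2) gives $\|f_k-f_{k-1}\|_1\le\sqrt{2\eta}$. ∎

**Lemma 2 (Insensitivity to time shifts).** *For $1\le j\le K$ and $h\ge0$,*
$$
\|P_hg_j-g_j\|_1\le(6+2h/\sigma_j)\sqrt\eta .
$$

*Proof.* Consider the convex combination
$$
G=\sum_{i=1}^j\frac{\tau_i^2}{\sigma_j^2}\,Q_iQ_{i+1}\cdots Q_jf_i .
$$
Since $g_j=Q_i\cdots Q_jg_{i-1}$, Lemma 1 gives $\|G-g_j\|_1\le3\sqrt\eta$. It therefore suffices to prove $\|LG\|_1\le2\sqrt\eta/\sigma_j$.

Let $|\varphi|\le1$. Set $\varphi_j=\varphi$ and $\varphi_{i-1}=Q_i\varphi_i$, so that $|\varphi_i|\le1$ for all $i$. Put $b_i^2=\tau_i\int f_i|\nabla\varphi_{i-1}|^2d\pi$. Self-adjointness, Cauchy–Schwarz and (A.2) give
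$$
|\langle LG,\varphi\rangle|=\Big|\sum_i\frac{\tau_i^2}{\sigma_j^2}\int\nabla f_i\cdot\nabla\varphi_{i-1}\,d\pi\Big|
\le\frac{\sqrt\eta}{\sigma_j^2}\sum_i\tau_ib_i
\le\frac{\sqrt\eta}{\sigma_j}\Big(\sum_ib_i^2\Big)^{1/2}. \tag{A.4}
$$

To bound the last sum, write $\psi=\varphi_{i-1}$. Since $\varphi_i=\psi-\tau_iL\psi$, we have $\varphi_i^2\ge\psi^2-2\tau_i\psi L\psi$. Integrating by parts,
$$
\langle f_i,\varphi_i^2-\psi^2\rangle\ge2b_i^2+\tau_i\int\nabla f_i\cdot\nabla(\psi^2)\,d\pi .
$$
Add (A.1) with test function $\psi^2$. The last integral cancels, and we obtain
$$
\langle f_i,\varphi_i^2\rangle-\langle f_{i-1},\varphi_{i-1}^2\rangle\ge2b_i^2-2\sqrt{2s_i}\,b_i\ge b_i^2-2s_i .
$$
Summing over $i$ gives $\sum_ib_i^2\le1+2\eta\le3$. Insert this in (A.4) and take the supremum over $\varphi$. ∎

The next lemma uses the time-rescaling argument familiar from thermodynamic uncertainty relations; compare [5].

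**Lemma 3.** *For $a\ge0$ and $b>0$, $\ \|P_af_0-P_bf_0\|_1\le6\sqrt H\,|a-b|/b$.*

*Proof.* If $a<b/2$, it suffices to note that both functions are within $\sqrt{2H}$ of $1$.

Otherwise let $\lambda=a/b$, $F_s=P_{\lambda s}f_0$ and $\ell=\log(F_s/P_sf_0)$. Then
$$
\frac d{ds}\langle F_s,\ell\rangle=-\int F_s|\nabla\ell|^2d\pi-(\lambda-1)\int\nabla F_s\cdot\nabla\ell\,d\pi\le\frac{(\lambda-1)^2}4\int\frac{|\nabla F_s|^2}{F_s}d\pi .
$$
By entropy dissipation, the last integral integrates in $s$ to at most $H/\lambda$. Integrating over $[0,b]$ and applying Pinsker's inequality,
$$
\|P_af_0-P_bf_0\|_1^2\le\frac{(\lambda-1)^2H}{2\lambda}\le(\lambda-1)^2H. \qquad∎
$$

*Proof of Theorem 1.* Fix $1\le n\le K$, and put $E_k=P_{t_n-t_k}g_k$ for $k\le n$. Then $E_0=P_{t_n}f_0$ and $E_n=g_n$. Let $\zeta_1,\zeta_2,\dots$ be independent standard exponential variables.

**Step 1: One step of any size.** Since $\tau_kLg_k=g_k-g_{k-1}$,
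$$
\|E_k-E_{k-1}\|_1\le\|g_k-P_{\tau_k}g_k\|_1+\|g_k-g_{k-1}\|_1\le8\sqrt\eta .
$$

**Step 2: Many small steps.** Suppose $1\le j\le k\le n$ and $\sigma_k\le2\sigma_j$. Let $Z=\sum_{j<i\le k}\tau_i\zeta_i$. Then $g_k=\mathbb E P_Zg_j$, $\mathbb EZ=t_k-t_j$ and $\mathbb E|Z-\mathbb EZ|\le2\sigma_j$. By contractivity and Lemma 2,
$$
\|E_k-E_j\|_1\le\mathbb E\,\|P_{|Z-\mathbb EZ|}\,g_j-g_j\|_1\le10\sqrt\eta .
$$

**Step 3: The early steps.** Put $\theta=\min(1,\sqrt{\eta/H})$. Let $j_0\in\{0,\dots,n\}$ be the largest index with $\sigma_{j_0}\le\theta t_n$. With $Z=\sum_{i\le j_0}\tau_i(\zeta_i-1)$, we have $E_{j_0}=\mathbb EP_{t_n+Z}f_0$. Lemma 3 gives
$$
\|E_{j_0}-E_0\|_1\le6\theta\sqrt H\le6\sqrt\eta .
$$

**Step 4: Dyadic grouping.** Group the indices $j_0<k\le n$ according to the integer $l\ge1$ for which $\sigma_k\in(2^{l-1}\theta t_n,2^l\theta t_n]$. Each group consists of consecutive indices. Since $\sigma_n\le t_n$, (A.3) shows that there are at most $\lceil\log_2(1/\theta)\rceil\le1+\frac12\log_2K$ groups.

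Enter each group by Step 1 and cross it by Step 2. Together with Step 3, this gives
$$
\|g_n-P_{t_n}f_0\|_1\le(24+9\log_2K)\sqrt\eta. \tag{A.5}
$$
This bound also holds trivially for $n=0$.

**Step 5: All times.** If $n<K$ and $0\le h\le\tau_{n+1}$, then
$$
\|P_hg_n-g_n\|_1\le2\|g_{n+1}-g_n\|_1+h\|Lg_{n+1}\|_1\le12\sqrt\eta .
$$
For $n=K$ the same bound holds for all $h\ge0$. Indeed, the terminal term of (5) and Lemma 1 give $\|g_K-1\|_1\le3\sqrt\eta$. Combining this with (A.5) and $\|g_n-f_n\|_1\le\sqrt\eta$, we obtain
$$
\|P_{t_n+h}f_0-f_n\|_1\le(37+9\log_2K)\sqrt\eta ,
$$
which is (a).

**Step 6: The infimum.** The lower bound is (A.3). For the upper bound, take $f_k=Q_{\tau_k}f_{k-1}$ and $w_k=-\tau_k\nabla\log f_k$. Then (4) holds and $s_k=0$.

The entropy of $Q_\tau f_{k-1}$ is continuous in $\tau$. It tends to the entropy of $f_{k-1}$ as $\tau\to0$, and to $0$ as $\tau\to\infty$. Given $0<\delta<H$, we can thus choose the $\tau_k$ successively so that each energy drop equals $(H-\delta)/K$. The loss is then $(H-\delta)/K+\delta$. Letting $\delta\to0$ proves (b). ∎

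### A.2. Proof of Theorem 2

Write $a_r=\|w_r\|_{L^2(p_r)}$ and $v_r=|\partial\mathcal F|(p_r)$. Let $r_*$ minimize $v_r$, and put $\mu=p_{r_*}$.

**Proof of (a).** Consider the one-sided Bregman functional
$$
\Psi(\rho)=\int_{\{\rho<\mu\}}\int_{\rho(x)}^{\mu(x)}(s-\rho(x))\,U_m''(s)\,ds\,dx .
$$
Its first variation is $-(U_m'(\mu)-U_m'(\rho))_+=-(\xi[\mu]-\xi[\rho])_+$. Hence
$$
\Big|\frac d{dr}\Psi(p_r)\Big|=\Big|\int_{\{p_r<\mu\}}w_r\cdot\big(\nabla\xi[p_r]-\nabla\xi[\mu]\big)p_r\,dx\Big|\le a_r(v_r+v_{r_*})\le2a_rv_r .
$$
Since $\Psi(\mu)=0$, we get $\Psi(p_r)\le2J$ for all $r$.

Now $U_m''(s)=ms^{m-2}$. If $1\le m\le2$, the inner integral in $\Psi$ is at least $\frac12(\mu-\rho)^2\mu^{m-2}$, and Jensen's inequality gives $\int\mu^{2-m}dx\le|\Omega|^{m-1}$. If $m\ge2$, the inner integral is at least $(\mu-\rho)^m$. With $q=\max(2,m)$, Hölder's inequality gives in both cases
$$
\big(\tfrac12\|p_r-\mu\|_1\big)^q=\Big(\int(\mu-p_r)_+dx\Big)^q\le2|\Omega|^{m-1}\Psi(p_r)\le4|\Omega|^{m-1}J .
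$$
Apply this at $r=0$ and $r=1$. ∎

**Proof of (b).** Below we use only that $a_r$ and $v_r$ are continuous upper bounds for the speed and the slope. Adding a constant to both and letting it tend to zero at the end, we may assume that they are positive.

**Step 1: An averaged reference state.** Put $T=\int_0^1(a_r/v_r)dr$ and $d\theta=a_r\,dr/(Tv_r)$. Then $\theta$ is a probability measure, and $v_{r_*}^2\le\int v_r^2d\theta=J/T$. Define
$$
g_r=p_re^{V+W*p_r},\qquad g=(1-\epsilon)g_{r_*}+\epsilon\int g_r\,d\theta,\qquad \sqrt\epsilon=e^{-2B}/7 .
$$
The functional $I(g)=\int|\nabla g|^2g^{-1}e^{-V}dx$ is convex, and $I(g_r)\le e^Bv_r^2$. So $I(g)\le e^BJ/T$. Since $\int p_r\,d\theta\le e^{B}ge^{-V}/\epsilon$,
$$
\int\|\nabla\log g\|_{L^2(p_r)}^2\,d\theta\le\frac{e^{2B}J}{\epsilon T}.
$$
Let $\Psi(\rho)=\mathcal F(\rho)-\int\rho\log g\,dx$. Using $a_r\,dr=Tv_r\,d\theta$ and Cauchy–Schwarz,
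$$
|\Psi(p_r)-\Psi(\mu)|\le\int_0^1a_s\big(v_s+\|\nabla\log g\|_{L^2(p_s)}\big)ds\le\Big(1+\frac{e^B}{\sqrt\epsilon}\Big)J\le14e^{3B}J. \tag{A.6}
$$

**Step 2: Convexity.** Put $\omega_r=W*(p_r-\mu)$ and
$$
\nu=ge^{-V-W*\mu}=(1-\epsilon)\mu+\epsilon\int p_re^{\omega_r}d\theta .
$$
For positive functions define
$$
D(\rho\|\nu)=\int\big(\rho\log(\rho/\nu)-\rho+\nu\big)dx,\qquad \mathsf h(\rho,\nu)=\|\sqrt\rho-\sqrt\nu\|_{L^2}.
$$
Then $\mathsf h(\rho,\nu)^2\le D(\rho\|\nu)\le\int(\rho-\nu)^2/\nu\,dx$. As $\mu\le2\nu$, this gives $D(\mu\|\nu)\le6\,\mathsf h(\mu,\nu)^2$.

On probability densities,
$$
\Psi(\rho)=D(\rho\|\nu)+\tfrac12\int(\rho-\mu)\,W*(\rho-\mu)\,dx+\text{const}.
$$
The middle term is nonnegative, so (A.6) yields
$$
\mathsf h(p_r,\nu)^2\le6\,\mathsf h(\mu,\nu)^2+14e^{3B}J. \tag{A.7}
$$

**Step 3: Absorption.** Let $\Delta=\max_r\mathsf h(p_r,\mu)$. Then $|\omega_r|\le B\|p_r-\mu\|_1\le2B\min(1,\Delta)$. It follows that
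$$
\mathsf h(\mu,p_re^{\omega_r})\le\Delta+\|e^{\omega_r/2}-1\|_\infty\le(1+Be^B)\Delta\le e^{2B}\Delta .
$$
By convexity of $\mathsf h^2$, we have $\mathsf h(\mu,\nu)\le\sqrt\epsilon\,e^{2B}\Delta=\Delta/7$. Now (A.7) and the triangle inequality give
$$
\Delta\le\frac{1+\sqrt6}7\Delta+\sqrt{14e^{3B}J}.
$$
Hence $\Delta\le2\sqrt{14e^{3B}J}$, and $\|p_0-p_1\|_1\le4\Delta\le30e^{3B/2}\sqrt J$. ∎

### A.3. Proof of Theorem 3

The next lemma combines three classical tools: Rota's martingale representation of a reversible semigroup [13, 16], a Fefferman-type martingale estimate [7], and the entropy bound for martingales of probability vectors [10].

**Lemma 4.** *For every measurable partition $A_1,\dots,A_N$ of $\Omega$ and all $0\le t_0<\dots<t_n$,*
$$
\sum_{k=1}^n\sum_{i=1}^N\big|\widehat p_{t_k}(A_i)-\widehat p_{t_{k-1}}(A_i)\big|\le\sqrt{12H(1+H)(2+\log N)} .
$$

*Proof.* Let $X$ be the stationary diffusion with generator $L$. The $\sigma$-fields $\mathcal G_k=\sigma(X_s:s\ge t_{n-k}/2)$ increase with $k$. Define the martingales
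$$
M_k=\mathbb E[f_0(X_0)\mid\mathcal G_k],\qquad Y_k^i=\mathbb P(X_0\in A_i\mid\mathcal G_k).
$$
With $t=t_{n-k}$, the Markov property and reversibility give
$$
\mathbb E[M_kY^i_k]=\langle P_{t/2}f_0,P_{t/2}\mathbf 1_{A_i}\rangle=\widehat p_t(A_i).
$$
Put $b_k=\sum_i|Y_k^i-Y_{k-1}^i|\le2$, $b_0=0$, and $M_k^*=\max_{l\le k}M_l$. By orthogonality of martingale increments, the sum in the lemma is at most
$$
\mathbb E\sum_k|M_k-M_{k-1}|\,b_k\le\Big(\mathbb E\sum_k\frac{(M_k-M_{k-1})^2}{M_k^*}\Big)^{1/2}\Big(\mathbb E\sum_kM_k^*b_k^2\Big)^{1/2}. \tag{A.8}
$$
The inequality $x\log(x/y)-x+y\ge(x-y)^2/(2\max(x,y))$ bounds the first expectation on the right by
$$
2\,\mathbb E[M_n\log M_n-M_0\log M_0]\le2H .
$$

For the second, let $\operatorname{Ent}$ denote Shannon entropy. Pinsker's inequality gives
$$
\mathbb E[b_k^2\mid\mathcal G_{k-1}]\le2\,\mathbb E[\operatorname{Ent}(Y_{k-1})-\operatorname{Ent}(Y_k)\mid\mathcal G_{k-1}].
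$$
Thus $\mathbb E[\sum_{k\ge l}b_k^2\mid\mathcal G_l]\le4+2\log N$ for every $l$. With $M^*_{-1}=0$,
$$
\mathbb E\sum_kM_k^*b_k^2=\mathbb E\sum_{l=0}^n(M_l^*-M_{l-1}^*)\sum_{k\ge l}b_k^2\le(4+2\log N)\,\mathbb EM_n^* .
$$
Finally, Doob's $L\log L$ inequality gives
$$
\mathbb EM_n^*\le\frac e{e-1}\big(1+\mathbb E[M_n\log^+M_n]\big)\le3(1+H).
$$
Insert these bounds in (A.8). ∎

*Proof of Theorem 3.* For $j\ge1$, choose a $2^{-j}R$-net of the ball with at most $(1+2^{j+1})^d$ points. Let $\Pi_j$ be a measurable nearest-point map onto this net, and let $\Pi_0$ map to the center. The pair $(\Pi_{j-1},\Pi_j)$ generates a partition $\mathcal P_j$ of $\Omega$ with $\log|\mathcal P_j|\le4dj$.

Every 1-Lipschitz function has the uniformly convergent expansion
$$
\varphi=\varphi\circ\Pi_0+\sum_{j\ge1}(\varphi\circ\Pi_j-\varphi\circ\Pi_{j-1}).
$$
The $j$th term is bounded by $3R2^{-j}$ and is constant on the cells of $\mathcal P_j$. By Kantorovich duality,
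$$
\mathcal W_1(\mu,\nu)\le3R\sum_{j\ge1}2^{-j}\sum_{A\in\mathcal P_j}|\mu(A)-\nu(A)| .
$$
Lemma 4 now gives
$$
\Lambda_1\le3R\sqrt{12H(1+H)}\sum_{j\ge1}2^{-j}\sqrt{2+4dj}\le CR\sqrt{dH(1+H)}.
$$
The bound on $\Lambda_2$ follows from $\mathcal W_2^2\le2R\,\mathcal W_1$. ∎

### A.4. Proof of Theorem 4

We first show that wells can be made to merge in any prescribed order.

Let $\lambda$ be a positive probability vector on a finite set $\mathcal I$, and let $\mu_0(i)=y_i\lambda_i$ be another probability vector. Let $\mathcal A_0,\dots,\mathcal A_n$ be successively coarser partitions of $\mathcal I$, starting from singletons. Define $\mu_k$ by redistributing the $\mu_0$-mass of each block of $\mathcal A_k$ in proportion to $\lambda$.

**Lemma 5.** *Let $d\ge2$ and all $y_i>0$. Let $(x_i)_{i\in\mathcal I}$ be distinct points of the open unit ball. For small $r>0$, let $\nu_i$ be smooth probability densities that are positive exactly on the disjoint balls $B(x_i,r)$. There are Fokker–Planck flows and times $0=t_0<\dots<t_n$, depending on a parameter $\kappa\to0$, such that*
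$$
H\to D_{\rm KL}(\mu_0\|\lambda),\qquad \widehat p_{t_k}\to\sum_i\mu_k(i)\nu_i\quad\text{in }L^1 .
$$

*Proof.* Order $\mathcal I$ so that every block is an interval. Since $d\ge2$, a smooth embedded arc in the open ball visits the points $x_i$ in this order. Let $O_k$ be the open $r$-neighborhood of the subarcs spanned by the blocks of $\mathcal A_k$. Then $O_0\subset\dots\subset O_n$. For small $r$, the components of $O_k$ correspond to the blocks and have disjoint closures inside the ball.

Choose smooth $\chi_k\ge0$ with $\{\chi_k>0\}=O_k$ and $\chi_0=\sum_i\lambda_i\nu_i$. Choose a smooth $y>0$ equal to $y_i$ on $B(x_i,r)$. Set
$$
e^{-V}=\sum_{k=0}^n\kappa^k\chi_k+\kappa^{n+1},\qquad \rho_0\propto ye^{-V},\qquad t_k=\kappa^{-k-1/2}\quad(k\ge1).
$$
Since $e^{-V}\to\chi_0$ uniformly, the claims about $H$ and $\widehat p_{t_0}$ hold.

The functions $P_ty$ are bounded by $\max y$. The spectral theorem gives, with $C$ independent of $\kappa$,
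$$
t\int|\nabla P_ty|^2e^{-V}dx\le C,\qquad \int_0^\infty\!\!\int|\nabla P_ty|^2e^{-V}dx\,dt\le C .
$$
The first bound implies $\int\chi_k|\nabla P_{t_k}y|^2dx\le C\sqrt\kappa$. So $P_{t_k}y$ is precompact in $L^2_{\rm loc}(O_k)$, and each limit is constant on the components of $O_k$.

Let $\phi$ be smooth, equal to $1$ on one component and to $0$ on the others. Then $\int|\nabla\phi|^2e^{-V}dx\le C\kappa^{k+1}$. The weak form of the equation and the second bound give
$$
\Big|\int\phi\,(P_{t_k}y-y)e^{-V}dx\Big|\le C(t_k\kappa^{k+1})^{1/2}=C\kappa^{1/4}.
$$
Thus each limiting constant is the $\lambda$-average of $(y_i)$ over the corresponding block. Bounded convergence finishes the proof. ∎

In (a)–(c) we allow $y_i=0$, and we allow coincident points in the closed ball. Perturbing these data and taking $r$ small changes the finitely many quantities involved by arbitrarily little.

**Proof of (a).** By volume comparison, the closed unit ball contains $2^d$ points at mutual distance at least $1/2$. Label them by $\{\pm1\}^d$. For an integer $G\ge1$ and $a\in(0,1)$, take
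$$
\mathcal I=\{1,\dots,G\}\times\{\pm1\}^{dG},\qquad\lambda(g,z)\propto2^g .
$$
Place $(g,z)$ at the point labeled $(z_{(g-1)d+1},\dots,z_{gd})$. Under $\mu_0$, let $g=1$ and let the signs be independent with mean $a$. Then
$$
D_{\rm KL}(\mu_0\|\lambda)\le\log(2^G-1)+dGa^2 .
$$

For $k=(g-1)d+j$ with $1\le j\le d$, let $\mathcal A_k$ identify $(g',z')$ and $(g'',z'')$ when $g',g''\le g$ and $z'_l=z''_l$ for all $l>k$. The remaining elements are singletons. Under $\mu_k$ all coordinates are independent. The first coordinate has weights proportional to $2^{g'}$ on $\{1,\dots,g\}$. The first $k$ signs are uniform, and the others have mean $a$.

Let $j\ge2$, and compare the laws of the location under $\mu_{k-1}$ and $\mu_k$. The layers $g'<g$ contribute equally to both. The layer $g$ has probability at least $1/2$, and one sign of its label changes its mean from $a$ to $0$. So mass at least $a/4$ must travel distance at least $1/2$, and the squared $\mathcal W_2$-distance is at least $a/16$. Summing over $k$ gives at least $G(d-1)a/16$.

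If $H_0\le4$, take $G=1$ and $a=\sqrt{H_0/(4d)}$. Otherwise take $G=\lfloor H_0/2\rfloor$ and $a=d^{-1/2}$. In both cases the entropy is less than $H_0$, and the sum is at least a constant multiple of $\sqrt{dH_0(1+H_0)}$. Lemma 5 concludes the proof. ∎

**Proof of (b).** Put $a=5\varepsilon$ and $n=\lfloor H_0/(2a^2)\rfloor$. The claim is trivial if $n=0$. Let $\lambda$ be uniform on $\{\pm1\}^n$, and let $\mu_0$ be the product law with means $a$. Its entropy is at most $na^2\le H_0/2$. Let $\mathcal A_k$ forget the first $k$ signs, and apply Lemma 5 with any distinct points.

Let $\varphi_l$ equal $z_l$ on $B(x_z,r)$ for each $z$, and $0$ elsewhere. The map $u\mapsto(\int u\varphi_l\,dx)_{l\le n}$ is a linear contraction from $L^1$ to $\ell^\infty_n$. For small $\kappa$, it sends $\widehat p_{t_0},\dots,\widehat p_{t_n}$ to within $\varepsilon/5$ of $n+1$ distinct vertices of the cube $[0,a]^n$.

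Suppose three of these densities lie within $\varepsilon$ of one segment. Then one of the three vertices lies within $12\varepsilon/5<a/2$ of the segment joining the other two. This is impossible, since a vertex of the cube has $\ell^\infty$-distance at least $a/2$ from every convex combination of two other vertices. Hence at least $(n+1)/2\ge H_0/(100\varepsilon^2)$ segments are needed. ∎

**Proof of (c).** Fix $a\in(0,1)$ with $a^2<H_0$. Take $\mathcal I=\{0,\dots,n\}$, with $\lambda_0=1/2$ and $y_0=1+a$. For $i\ge1$, take $\lambda_i=1/(2n)$ and $y_i=1-a$. The entropy is at most $a^2$. Place $0$ at the origin and all other elements at one unit vector. Let $\mathcal A_k$ merge $\{0,\dots,k\}$.

The mass at the origin is
$$
\mu_k(0)=\frac{1-a}2+\frac a{1+k/n},
$$
which drops by at least $a/(4n)$ at each step. The sum of the $q$th powers of the $\mathcal W_2$-distances is thus at least $n(a/(4n))^{q/2}$. This tends to infinity with $n$, and Lemma 5 applies. ∎

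**Proof of (d).** Place three wells at the vertices of an equilateral triangle of side $1$ in the open ball. Take $\lambda$ uniform and $(y_i)=(3/2,1,1/2)$, so that the entropy is less than $1$. Let $\mathcal A_1$ merge the first two wells. In the construction of Lemma 5, choose
$$
p_k=(1-k/K)\rho_0+(k/K)\pi .
$$

The functions $p_k/\pi$ are uniformly Lipschitz, uniformly positive, and constant on each component of $O_0$. Hence $v_k^2=O(\kappa)$. As $\kappa\to0$ and then $r\to0$, every chord $c_k$ tends to $(6K)^{-1/2}$. Since $p_K=\pi$, all three terms of $\mathcal L_K^{\rm ch}$ tend to zero.

In the same limit, the second well has mass $1/3$ under every $p_k$ and mass $5/12$ under $\widehat p_{t_1}$. Therefore
$$
\liminf\ \min_k\|\widehat p_{t_1}-p_k\|_1\ge1/6>1/7. \qquad∎
$$
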